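\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tail asymptotics for fluid models driven by a reversible Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the stationary level $X$ of a fluid queue with bounded net input rates, driven by a reversible Markov process with a spectral gap on a general state space. Let $\alpha$ be the decay rate, and let $K(t)$ be the moment generating function at $\alpha$ of the net input over $[0,t]$. We prove that the prefactor $e^{\alpha x}P\{X>x\}$ is comparable to $K$, up to a linear change of scale and a factor $1+|\log K|$ which cannot be removed. Exact asymptotics follow under regularity conditions on the input. For birth-death backgrounds with bounded jump rates and $\liminf r_i>0$, where $r_i$ are the net input rates, the prefactors that occur are asymptotically the completely monotone functions of subexponential decay, up to constant factors. The $M/M/c$ case settles a conjecture of Li, Liu and Zhao. The two-sided estimate also holds for reversibly modulated L\'evy input, under moment and non-lattice conditions.
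\end{abstract}

\section{Introduction}

A Markov-modulated fluid queue is a standard model for a buffer whose inflow and outflow depend on a random environment. The environment is a Markov process $Z(t)$, called the background process. Given a \textit{net input rate} $r(z)$, the level $X(t)$ evolves according to
\[
\frac{dX(t)}{dt}=\begin{cases} r(Z(t)), & X(t)>0,\\ \max\{r(Z(t)),0\}, & X(t)=0.\end{cases}
\]
The law of the stationary level $X$ is seldom explicit, so one asks for its tail,
\[
P\{X>x\}=e^{-\alpha x}\ell(x).
\]
The decay rate $\alpha$ is known in great generality from the work of Glynn and Whitt \cite{GW}. The present paper concerns the \textit{prefactor} $\ell$. For a finite background it tends to a positive constant, but for an infinite one it may tend to zero.

Infinite backgrounds have mostly been treated one structure at a time. Virtamo and Norros, in \cite{VN}, and Adan and Resing, in \cite{AR}, solved the model driven by an $M/M/1$ queue. Van Doorn and Scheinhardt, in \cite{DS}, used orthogonal polynomials for birth-death backgrounds with finitely many filling states or finitely many draining states. Li, Liu and Zhao, in \cite{LLZ}, applied the kernel method (surveyed in \cite{Z}) to the $M/M/c$ background. They found three types of prefactor, under an assumption which they conjectured to be redundant. For queues with a discrete level, Markov renewal theory gives a constant prefactor when the exponentially twisted background is positive recurrent and an integrability condition holds; see Miyazawa and Zhao \cite{MZ}. The work closest to ours in aim is that of Foley and McDonald \cite{FM}. In the null recurrent and transient cases they reduced the problem to the asymptotics of a Green function, which they evaluated for a nearest-neighbour background.

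These results leave two questions. What determines the prefactor when the background has no one-dimensional or homogeneous structure? And which prefactors can an infinite background produce? We answer them for reversible backgrounds with a spectral gap and bounded $r$. Put
\[
S(t)=\int_0^t r(Z(s))\,ds,\qquad K(t)=E\,e^{\alpha S(t)} .
\]
The function $K$ involves neither the buffer nor its boundary. The main contributions are as follows.

\begin{enumerate}
\item A general rule for the prefactor. With no further hypothesis, Theorem~\ref{thm:main} gives, for large $x$,
\[
\frac{K(x/m_1)}{C\,(1+|\log K(x/m_1)|)}\le \ell(x)\le C\,K(x/m_2),
\]
where $m_1,m_2$ are read off from the limiting cumulant generating function $\Lambda$ of the input. In particular, $\ell$ and $K$ have the same polynomial exponent whenever either has one. The logarithm is sharp (Theorem~\ref{thm:sharp}). The state space is any Polish space, and no recurrence of the twisted background is required.

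\item Exact asymptotics. If $K(2t)/K(t)$ is bounded below and $\Lambda$ is slightly more than differentiable at $\alpha$, Theorem~\ref{thm:exact} gives an asymptotic equivalent of $\ell$ with a polynomially small relative error. As in \cite{LLZ}, it involves the probabilities of an empty buffer.

\item A classification. For birth-death backgrounds with bounded jump rates and $\liminf r_i>0$, the prefactor is always asymptotic to a completely monotone function, and every such function of subexponential decay occurs up to a constant factor (Theorem~\ref{thm:bd}). The three types of \cite{LLZ} follow for every $c$ without their assumption (Theorem~\ref{thm:mmc}).
\end{enumerate}

Several ingredients are classical. Our fundamental equation is a form of Bene\v{s}'s formula \cite{Be,NRSV}. That reversibility makes the spectrum of a finite fluid model real is well known \cite{SE}. Complete monotonicity of suprema was studied by Keilson \cite{Ke}, Rogers \cite{Ro} and Kwa\'snicki \cite{Kw}, and our lower bound uses sojourn times in the manner of Berman \cite{Bm}. What makes them work together here is that, for a reversible background, the occupation density of $S$ and the function $K$ are both completely monotone, and after twisting they are the two marginals of one measure. Crude large deviation bounds then compare them pointwise.

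Section~\ref{sec:2} describes the model and derives the fundamental equation. Section~\ref{sec:3} gives the spectral representation of the occupation density, and Section~\ref{sec:4} compares it with $K$. The main theorems are in Section~\ref{sec:5}, special cases in Section~\ref{sec:6}, and concluding remarks in Section~\ref{sec:7}. Appendix~\ref{app} treats inputs with Brownian noise and jumps.

\section{Model description and fundamental equation}\label{sec:2}

Let $\{Z(t),t\in\mathbb R\}$ be a stationary Markov process with c\`adl\`ag paths in a Polish space $\mathbb E$ and with marginal law $\xi$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\xi)$. The letters $C,\delta$ denote positive constants, independent of $x$ and $t$, which may change from line to line. The following is assumed throughout Sections~\ref{sec:2}--\ref{sec:5}.

\begin{assumption}\label{ass:1}
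(i) $Z$ is reversible. Its semigroup on $L^2(\xi)$ is then $e^{-tA}$, with $A\ge0$ self-adjoint.

(ii) $A$ has a spectral gap: $0$ is a simple and isolated eigenvalue.

(iii) $r$ is bounded and measurable, $\ip{r}{1}<0$ and $\xi\{r>0\}>0$.
\end{assumption}

By the ergodic theorem, $S(t)\to-\infty$. The stationary level at time $0$ is $X=\sup_{t\ge0}\int_{-t}^0r(Z(s))\,ds$. By reversibility,
\[
(X,Z(0))\overset{d}{=}(M,Z(0)),\qquad M=\sup_{t\ge0}S(t).
\]
The role of the kernel is played by the operator $H(\theta)=A-\theta r$. For $g,h\in L^2(\xi)$, the Feynman--Kac formula reads
\begin{equation}\label{eq:FK}
E\big[g(Z(0))\,e^{\theta S(t)}h(Z(t))\big]=\ip{g}{e^{-tH(\theta)}h}.
\end{equation}
For real $\theta$, let $\Lambda(\theta)=-\inf\operatorname{spec}H(\theta)$.

\begin{lemma}\label{lem:Lambda}
(i) $Ee^{\theta S(t)}\le e^{t\Lambda(\theta)}$, and $t^{-1}\log Ee^{\theta S(t)}\to\Lambda(\theta)$.

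(ii) $\Lambda$ is convex, has a unique positive zero $\alpha$, and is negative on $(0,\alpha)$.

(iii) $K(t)=Ee^{\alpha S(t)}$ is completely monotone, $K(0)=1$ and $\log K(t)=o(t)$. Moreover, $K(\infty)>0$ if and only if $0$ is an eigenvalue of $H(\alpha)$ in $L^2(\xi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:FK}, $Ee^{\theta S(t)}$ is the Laplace transform of the spectral measure of the vector $1$, and $\ip{g}{e^{-tH(\theta)}g}\le\|g\|_\infty^2\,Ee^{\theta S(t)}$. Bounded functions are dense in $L^2(\xi)$. Hence this spectral measure charges every neighbourhood of $-\Lambda(\theta)$, and has an atom there exactly when $-\Lambda(\theta)$ is an eigenvalue. This gives (i), and (iii) once (ii) is known.

The function $\Lambda$ is finite and is a supremum of affine functions. Also $\Lambda(0)=0$, and perturbation of the simple isolated eigenvalue gives $\Lambda'(0)=\ip{r}{1}<0$. The domain of $A$ is dense, so it contains a $g$ with $\ip{rg}{g}>0$. Hence $\Lambda(\theta)\to\infty$ as $\theta\to\infty$, and (ii) follows.
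\end{proof}

Let $0<m_-\le m_+$ be the left and right derivatives of $\Lambda$ at $\alpha$, and put
\[
\beta=\alpha/2,\qquad b=-\Lambda(\beta)>0 .
\]
For real $g,h\in L^2(\xi)$, define the occupation measure
\[
G_{g,h}(dx)=\int_0^\infty E\big[g(Z(0))h(Z(t));\,S(t)\in dx\big]\,dt,\qquad G=G_{1,1}.
\]
It is symmetric in $g,h$. By \eqref{eq:FK} we have, with absolute convergence,
\begin{equation}\label{eq:res}
\int_{\mathbb R}e^{\theta x}G_{g,h}(dx)=\ip{g}{H(\theta)^{-1}h},\qquad 0<\theta<\alpha .
\end{equation}
The boundary enters through one bounded function,
\[
f(z)=r^-(z)\,P\{X=0\mid Z(0)=z\},\qquad r^-=\max\{-r,0\}.
\]

\begin{theorem}\label{thm:fund}
For bounded $g$, the following identities hold on $(0,\infty)$:
\begin{equation}\label{eq:fund}
E[g(Z(0));X>x]\,dx=G_{g,f}(dx),\qquad G_{g,r}(dx)=0 .
\end{equation}
\end{theorem}

\begin{proof}
The function $Y(t)=\sup_{s\ge t}S(s)$ is Lipschitz and decreases from $M$ to $-\infty$. It is locally constant on $\{Y>S\}$. On $\{Y=S\}$ the function $Y-S$ is minimal, so $r(Z(t))=Y'(t)\le0$ at almost every such $t$. Hence, for continuous $\chi$ with compact support in $(0,\infty)$,
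\[
\int_0^M\chi(x)\,dx=\int_0^\infty\chi(S(t))\,r^-(Z(t))\,1\{Y(t)=S(t)\}\,dt .
\]
Multiply by $g(Z(0))$ and take expectations. By the Markov property at time $t$, the last two factors may be replaced by $f(Z(t))$. This proves the first identity. The second follows in the same way from $\int_0^\infty\chi(S(t))\,r(Z(t))\,dt=-\int_{-\infty}^0\chi(x)\,dx=0$.
\end{proof}

\section{Kernel operator and spectral representation}\label{sec:3}

Since $r$ changes sign, $Ag=\theta rg$ is not an ordinary self-adjoint eigenvalue problem. It becomes one if we expand around $\theta=\beta$, where $H$ is positive definite.

\begin{lemma}\label{lem:spec}
On $(0,\infty)$ we have $G_{g,h}(dx)=e^{-\alpha x}u_{g,h}(x)\,dx$, where
\begin{equation}\label{eq:u}
u_{g,h}(x)=\int_{[0,\infty)}(y+\beta)e^{-xy}\rho_{g,h}(dy).
\end{equation}
Here $\rho_{g,h}$ is a finite signed measure, $\rho_{g,g}$ is positive with mass at most $\|g\|^2/b$, and $|\int F\,d\rho_{g,h}|^2\le\int F\,d\rho_{g,g}\int F\,d\rho_{h,h}$ for bounded $F\ge0$.
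\end{lemma}

\begin{proof}
Let $B=H(\beta)\ge b$ and $T=B^{-1/2}rB^{-1/2}$, a bounded self-adjoint operator. The inequalities $H(0)\ge0$ and $H(\alpha)\ge0$ say that $1\pm\beta T\ge0$. Let $\nu$ be the spectral measure of $T$ for the pair $B^{-1/2}g$, $B^{-1/2}h$; it lives on $[-1/\beta,1/\beta]$. For $|s|<\beta$ we have $H(\beta+s)^{-1}=B^{-1/2}(1-sT)^{-1}B^{-1/2}$, so \eqref{eq:res} gives
\begin{equation}\label{eq:nu}
\int e^{sx}e^{\beta x}G_{g,h}(dx)=\int\frac{\nu(d\tau)}{1-s\tau}.
\end{equation}
Now $(1-s\tau)^{-1}$ is the moment generating function of $\tau$ times a standard exponential variable. By uniqueness of transforms, $e^{\beta x}G_{g,h}(dx)$ is the $\nu$-mixture of these laws. Its density on $(0,\infty)$ is $\int_{\tau>0}\tau^{-1}e^{-x/\tau}\nu(d\tau)$. Let $\rho_{g,h}$ be the image of $\nu$, restricted to $\tau>0$, under $y=1/\tau-\beta$. This gives \eqref{eq:u}, and the remaining properties are those of spectral measures.
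\end{proof}

In particular, $u=u_{1,1}$ is completely monotone. By right continuity, \eqref{eq:fund} becomes
\begin{equation}\label{eq:tail}
E[g(Z(0));X>x]=e^{-\alpha x}u_{f,g}(x),\qquad u_{g,r}(x)=0\qquad(x>0).
\end{equation}

\begin{lemma}\label{lem:reg}
Let $x\ge1$.

(i) $|u_{g,h}(x)|\le C\|g\|\|h\|$, and $u_{g,h}(x)$ converges as $x\to\infty$.

(ii) If $|g|,|h|\le1$, then $|u_{g,h}(x)|\le u(x)$ and, for every $\varepsilon>0$,
\[
|u_{g,h}'(x)|\le\frac2x\,u(x/2),\qquad |u_{g,h}'(x)|\le\varepsilon u(x)+Ce^{-\varepsilon x/2}.
\]
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:u}, because $(y+\beta)e^{-y}$ is bounded. The first bound in (ii) follows from $|G_{g,h}|\le G$. For the other two, differentiate \eqref{eq:u}, and apply the Cauchy--Schwarz inequality of Lemma~\ref{lem:spec} together with $u_{g,g},u_{h,h}\le u$. In one case use $ye^{-xy/2}\le2/x$, and in the other split the integral at $y=\varepsilon$.
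\end{proof}

\section{Asymptotic analysis of $u(x)$ and $u_{g,h}(x)$}\label{sec:4}

Let $K_{g,h}(t)=\ip{g}{e^{-tH(\alpha)}h}$. On $(0,\infty)\times\mathbb R$, consider the measures
\[
W_{g,h}(dt,dy)=E\big[g(Z(0))\,e^{\alpha S(t)}h(Z(t));\,S(t)\in dy\big]\,dt,\qquad W=W_{1,1}.
\]
The $t$-marginal of $W_{g,h}$ has density $K_{g,h}$, and its $y$-marginal has density $u_{g,h}$ on $(0,\infty)$.

By convexity, $|\Lambda(\alpha\pm s)|\ge bs/\beta$ for $0<s\le\beta$. Chernoff's inequality and Lemma~\ref{lem:Lambda}(i), integrated over $t$, therefore give, for $a,p>0$,
\begin{equation}\label{eq:chern}
\begin{aligned}
W(t\le a,\ y\ge p)&\le \frac{\beta}{bs}\,e^{-sp+a\Lambda(\alpha+s)},\\
W(t\ge a,\ y\le p)&\le \frac{\beta}{bs}\,e^{sp+a\Lambda(\alpha-s)}.
\end{aligned}
\end{equation}
Taking $s$ small and fixed, we obtain
\begin{equation}\label{eq:cone}
\begin{aligned}
W(t\le ax,\ y\ge px)&=O(e^{-\delta x})\quad\text{if }p>am_+,\\
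W(t\ge ax,\ y\le px)&=O(e^{-\delta x})\quad\text{if }p<am_-.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:comp}
Let $0<m_1<m_-$ and $m_2>m_+$. Then, for large $x$,
\[
C^{-1}K(x/m_1)\le u(x)\le CK(x/m_2).
\]
\end{lemma}

\begin{proof}
Choose $q\in(0,1)$ with $qm_2>m_+$ and $m_1<qm_-$. Both $u$ and $K$ are nonincreasing. By \eqref{eq:cone},
\begin{align*}
(1-q)x\,u(x)&\le W(qx\le y\le x)\\
&\le W(x/m_2\le t\le x/m_1)+O(e^{-\delta x})\le CxK(x/m_2)+O(e^{-\delta x}),
\end{align*}
and
\begin{align*}
(1-q)\frac{x}{m_1}K(x/m_1)&\le W(qx/m_1\le t\le x/m_1)\\
&\le W(x\le y\le m_2x/m_1)+O(e^{-\delta x})\le Cx\,u(x)+O(e^{-\delta x}).
\end{align*}
The error terms are negligible because $\log K(t)=o(t)$.
\end{proof}

For exact asymptotics we need some regularity. Both conditions below concern the input alone.

\begin{assumption}\label{ass:2}
(i) $\Lambda$ is differentiable at $\alpha$, with derivative $m$, and $\inf_{t>0}K(2t)/K(t)>0$.

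(ii) $\Lambda(\alpha+s)=ms+O(|s|^{1+\kappa})$ as $s\to0$, for some $\kappa>0$. We then put $\eta=\kappa/(4+4\kappa)$.
\end{assumption}

The condition on $K$ holds, for instance, if $K$ is regularly varying. It implies $|\log K(x)|=O(\log x)$.

\begin{lemma}\label{lem:exact}
Under (i) of Assumption~\ref{ass:2}, uniformly in $|g|,|h|\le1$,
\[
u_{g,h}(x)=\frac1mK_{g,h}(x/m)+o(K(x)).
\]
If (ii) also holds, the error is $O(x^{-\eta}K(x))$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:reg}, the spectral theorem gives $|K_{g,h}'(t)|\le(2/t)K(t/2)$. By Lemmas~\ref{lem:reg} and \ref{lem:comp} and the condition on $K$, both $|u_{g,h}'(y)|$ and $|K_{g,h}'(y/m)|$ are at most $CK(x)/x$ for $y\ge x$. Let $0<\varepsilon\le1/2$ and $I=[x,(1+\varepsilon)x]$. Then
\begin{align*}
W_{g,h}(y\in I)&=\varepsilon x\,u_{g,h}(x)+O(\varepsilon^2xK(x)),\\
W_{g,h}(mt\in I)&=\frac{\varepsilon x}{m}K_{g,h}(x/m)+O(\varepsilon^2xK(x)).
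\end{align*}
The sets $\{y\in I\}$ and $\{mt\in I\}$ differ only where an endpoint $p$ of $I$ lies between $y$ and $mt$. Such a point $(t,y)$ belongs to one of
\[
\{|mt-p|\le\varepsilon^2x\},\quad\{mt\le p-\varepsilon^2x,\ y\ge p\},\quad\{mt\ge p+\varepsilon^2x,\ y\le p\}.
\]
The first set has $W$-measure $O(\varepsilon^2xK(x))$. To the other two we apply \eqref{eq:chern}. Put $\omega(s)=\max\{\Lambda(\alpha+s)-ms,\ \Lambda(\alpha-s)+ms\}\ge0$. Since $|W_{g,h}|\le W$ and $p+\varepsilon^2x\le2x$, we get
\[
\Big|u_{g,h}(x)-\frac1mK_{g,h}(x/m)\Big|\le C\varepsilon K(x)+\frac{C}{\varepsilon xs}\exp\Big(-xs\varepsilon^2+\frac{2x\,\omega(s)}{m}\Big),
\]
with $C$ independent of $\varepsilon$ and $s$. Under (i), $\omega(s)=o(s)$. For fixed $\varepsilon$, a small fixed $s$ makes the last term exponentially small, and the first assertion follows. Under (ii), take $s=x^{-1/(1+\kappa)}$ and $\varepsilon=x^{-\eta}$. Then $x\omega(s)=O(1)$ and $xs\varepsilon^2=x^{2\eta}$, so the last term is smaller than any power of $x$.
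\end{proof}

\section{Tail asymptotics for the stationary distribution}\label{sec:5}

We know little about $f$ beyond its boundedness, and it might be small on the states that contribute most to $K$. The next theorem shows that this costs at most one logarithm.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:1} holds, and let $0<m_1<m_-$ and $m_2>m_+$. Then, for large $x$,
\begin{equation}\label{eq:main}
\frac{K(x/m_1)}{C\,(1+|\log K(x/m_1)|)}\le e^{\alpha x}P\{X>x\}\le C\,K(x/m_2).
\end{equation}
Moreover:

(i) For $p\ge0$, we have $P\{X>x\}=e^{-\alpha x}x^{-p+o(1)}$ if and only if $K(t)=t^{-p+o(1)}$.

(ii) The limit of $e^{\alpha x}P\{X>x\}$ exists. It is positive if and only if $0$ is an eigenvalue of $H(\alpha)$ in $L^2(\xi)$.
\end{theorem}

\begin{proof}
By \eqref{eq:tail}, $e^{\alpha x}P\{X>x\}=u_{f,1}(x)\le\|r\|_\infty u(x)$. The upper bound now follows from Lemma~\ref{lem:comp}.

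For the lower bound, let $O=\{t\ge0:S(t)>x\}$ and let $N$ be its Lebesgue measure. Lemma~\ref{lem:comp}, applied with a slightly larger $m_1$, gives
\begin{equation}\label{eq:EN}
EN=G((x,\infty))\ge e^{-\alpha(x+1)}u(x+1)\ge C^{-1}e^{-\alpha x}K(x/m_1).
\end{equation}
We show that long sojourns contribute little to $EN$. For $s>0$, let
\[
N_s=\int_0^\infty\!\!\int_s^\infty1\{S(t)>x,\ S(t+v)>x\}\,dv\,dt .
\]
Let $n(t)$ be the measure of $O\cap(t,\infty)$. For $t\in O$, the inner integral is at least $(n(t)-s)^+$. Since $n'=-1_O$ almost everywhere, $N_s\ge\frac12((N-s)^+)^2\ge N-s-1$. Hence
\begin{equation}\label{eq:path}
N\le(s+1)\,1\{M>x\}+N_s .
\end{equation}
Put $g_s=\int_s^\infty e^{-vH(\beta)}1\,dv$, so that $\|g_s\|\le e^{-bs}/b$. Bound $1\{S(t+v)>x\}$ by $e^{\beta(S(t+v)-x)}$ and use the Markov property at time $t$. Lemma~\ref{lem:reg}(i) then gives
\[
EN_s\le\int_{(x,\infty)}e^{\beta(y-x)}G_{1,g_s}(dy)\le C\|g_s\|\int_x^\infty e^{\beta(y-x)-\alpha y}\,dy\le Ce^{-\alpha x-bs},
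\]
with $C$ independent of $s$. Combining this with \eqref{eq:EN} and \eqref{eq:path}, we obtain, for some $C\ge1$,
\[
C^{-1}K(x/m_1)\le(s+1)\,e^{\alpha x}P\{X>x\}+Ce^{-bs}.
\]
The choice $s=b^{-1}\log\big(2C^2/K(x/m_1)\big)$ proves \eqref{eq:main}.

Assertion (i) follows from \eqref{eq:main}, since either of its two statements implies $|\log K(t)|=O(\log t)$. In (ii), the limit exists by Lemma~\ref{lem:reg}(i). By \eqref{eq:main} it is positive exactly when $K(\infty)>0$, and Lemma~\ref{lem:Lambda}(iii) applies.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass:1} and (i) of Assumption~\ref{ass:2} hold, and write $t=x/m$.

(i) Uniformly in Borel sets $\Gamma\subset\mathbb E$,
\[
e^{\alpha x}P\{X>x,\,Z(0)\in\Gamma\}=\frac1mE\big[r^-(Z(0))\,e^{\alpha S(t)};\,X=0,\,Z(t)\in\Gamma\big]+o(K(x)).
\]

(ii) If (ii) of Assumption~\ref{ass:2} holds, then
\[
P\{X>x\}=\big(1+O(x^{-\eta}\log x)\big)\,\frac{e^{-\alpha x}}{m}\,E\big[r^-(Z(0))\,e^{\alpha S(t)};\,X=0\big].
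\]

(iii) If there is a positive $\varphi\in L^1(\xi)$ such that $K_{g,1}(t)/K(t)\to\ip{g}{\varphi}$ for all bounded $g$, then $\ip{f}{\varphi}>0$ and
\[
P\{X>x\}\sim\frac{\ip{f}{\varphi}}{m}\,e^{-\alpha x}K(x/m).
\]
\end{theorem}

\begin{proof}
Given $Z(0)$, the level $X$ is independent of the future of $Z$. The expectation in (i) is therefore $K_{f,1_\Gamma}(t)$, and (i) follows from \eqref{eq:tail} and Lemma~\ref{lem:exact}. In (ii) the absolute error is $O(x^{-\eta}K(x))$, while Theorem~\ref{thm:main} gives $e^{\alpha x}P\{X>x\}\ge K(x)/(C\log x)$. Finally, $f\ne0$ by \eqref{eq:tail} and \eqref{eq:main}, so (iii) follows from (i) with $\Gamma=\mathbb E$.
\end{proof}

\section{Special cases}\label{sec:6}

\subsection{Fluid queue driven by a birth-death process}

Let $\mathcal B$ be the class of models that satisfy Assumption~\ref{ass:1}, in which $Z$ is a birth-death process on $\{0,1,\dots\}$ with positive bounded jump rates and $\liminf_{i\to\infty}r_i>0$. Assumption~\ref{ass:2} is not needed for this class.

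\begin{theorem}\label{thm:bd}
(i) For a model in $\mathcal B$, the recurrence $H(\alpha)\varphi=0$ has a positive solution with $\ip{\varphi}{1}=1$, and $u_{g,h}(x)/u(x)\to\ip{g}{\varphi}\ip{h}{\varphi}$ for all bounded $g,h$. In particular,
\[
P\{X>x\}\sim\ip{f}{\varphi}\,e^{-\alpha x}u(x),\qquad P\{Z(0)=i\mid X>x\}\to\xi_i\varphi_i,
\]
where $u$ is completely monotone and $\log u(x)=o(x)$.

(ii) Conversely, let $\alpha>0$ and let $\ell$ be completely monotone with $\log\ell(x)=o(x)$. Then some model in $\mathcal B$, with $r_0=-1$ and $r_i=1$ for $i\ge1$, satisfies $P\{X>x\}\sim Ce^{-\alpha x}\ell(x)$.
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:comp} gives $\log u(x)=o(x)$. For bounded $g,h$ and $\chi\in C_c^\infty(0,\infty)$, Dynkin's formula for $\chi(S(t))h(Z(t))$ gives $\int\chi'\,dG_{g,rh}=\int\chi\,dG_{g,Ah}$. With Lemma~\ref{lem:reg}(ii), this yields
\begin{equation}\label{eq:dyn}
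u_{g,H(\alpha)h}(x)=-u_{g,rh}'(x)=o(u(x)).
\end{equation}
Fix $0\le g\le1$ and put $v_i(x)=u_{g,1_{\{i\}}}(x)/(\xi_iu(x))\ge0$. Then $\ip{v(x)}{h}=u_{g,h}(x)/u(x)$. In particular $\ip{v(x)}{1}\le1$, and $\ip{v(x)}{r}=0$ by \eqref{eq:tail}.

Let $v^*$ be a pointwise limit of $v(x)$ along a sequence $x\to\infty$. Then $v^*\in L^1(\xi)$, and $H(\alpha)v^*=0$ by \eqref{eq:dyn} with $h=1_{\{i\}}$. As the jump rates are bounded, we may sum this equation against $\xi$, which gives $\ip{v^*}{r}=0$. Choose $n$ with $\inf_{i>n}r_i>0$. Along the sequence,
\[
\sum_{i>n}\xi_ir_iv_i(x)=-\sum_{i\le n}\xi_ir_iv_i(x)\longrightarrow\sum_{i>n}\xi_ir_iv_i^* .
\]
By Scheff\'e's lemma, $v(x)\to v^*$ in $L^1(\xi)$.

A solution of the three-term recurrence is determined by its value at $0$. For $g=1$, every limit has mass one, so all limits equal one function $\varphi\ge0$. It is positive, since a zero would propagate to the neighbouring states. Thus $u_{g,1}/u\to\ip{g}{\varphi}$ for bounded $g$. For general $0\le g\le1$, every limit is a multiple of $\varphi$ with mass $\ip{g}{\varphi}$. The assertions follow by linearity and \eqref{eq:tail}.

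(ii) We invert the Pollaczek--Khinchine formula, and then use the Karlin--McGregor correspondence \cite{KM}. The Bernstein measure of $\ell$ has $0$ in its support. Restrict it to $[0,1]$, add Lebesgue measure on $[1/2,1]$, shift by $\alpha$, and normalize the mass to $1/2$. The resulting measure $\sigma$ has infinite support and defines a variable $V\ge0$ with
\[
P\{V>x\}=\int e^{-xy}\sigma(dy)\sim Ce^{-\alpha x}\ell(x).
\]
We have $Ee^{-sV}=(1+F(s))/2$, where $F(s)=\int2y\,(y+s)^{-1}\sigma(dy)$ and $F(0)=1$.

On $L^2(2y\,\sigma(dy))$, consider multiplication by $y$ plus the rank-one operator $\ip{\cdot}{1}1$, and let $\zeta$ be the spectral measure of the vector $1$. The resolvent identity gives
\[
\int\frac{\zeta(dy)}{y+s}=\frac{F(s)}{1+F(s)},
\]
and $\zeta$ has compact infinite support in $[\alpha,\infty)$. Let $\lambda_0$ be its mass, and define $U$ by $\lambda_0P\{U>x\}=\int e^{-xy}\zeta(dy)$. Then $\lambda_0EU=1/2$. The $M/G/1$ workload with arrival rate $\lambda_0$ and service time $U$ has transform $\frac12(1-F/(1+F))^{-1}=(1+F)/2$, so it has the law of $V$.

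It remains to realize $U$ as a busy period. Put $\mu_1=\lambda_0^{-1}\int y\,\zeta(dy)$. Let $J\ge\alpha$ be the bounded Jacobi matrix on $\ell^2\{1,2,\dots\}$, with negative off-diagonal entries, whose spectral measure at the first basis vector $e_1$ is $y\,\zeta(dy)/(\lambda_0\mu_1)$. The vector $w=\mu_1J^{-1}e_1=\mu_1\int_0^\infty e^{-tJ}e_1\,dt$ is positive, and $w_1=1$. Define
\[
\lambda_i=-J_{i,i+1}\,w_{i+1}/w_i,\qquad\mu_{i+1}=-J_{i,i+1}\,w_i/w_{i+1}\qquad(i\ge1).
\]
The equation $Jw=\mu_1e_1$ says that $\lambda_i+\mu_i=J_{ii}$, so these rates are bounded. The birth-death process with these rates, killed at $0$, has generator $-\operatorname{diag}(w)^{-1}J\operatorname{diag}(w)$. Its passage time from $1$ to $0$ therefore has density $\mu_1(e^{-tJ})_{11}$, which is that of $U$.

The stationary weights for $i\ge1$ are proportional to $w_i^2$ and hence summable. There is a spectral gap, since $\ip{Ag}{g}\ge\alpha\|g-g(0)\|^2$. The drift is negative, since $\lambda_0EU<1$. Given $Z(0)=0$, the maximum $M$ has the law of the workload $V$. Finally, \eqref{eq:tail} gives $E[r(Z(0));X>x]=0$, so $P\{X>x\}=2\xi_0P\{V>x\}$.
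\end{proof}

\subsection{Fluid queue driven by an $M/M/c$ queue}

Let $Z$ be the $M/M/c$ queue with $\lambda<c\mu$. Suppose that $r_i<0$ for $i<c$, that $r_i=r_c>0$ for $i\ge c$, and that $\ip{r}{1}<0$. Put $\alpha_1=(\sqrt{c\mu}-\sqrt\lambda)^2/r_c$. For $0\le\theta\le\alpha_1$, let $z_0(\theta)$ be the smaller root of $\lambda z^2-(\lambda+c\mu-\theta r_c)z+c\mu=0$. Define $a_{-1}=0$ and
\begin{align*}
a_i(\theta)&=\frac{(i+1)\mu}{\lambda+i\mu-\theta r_i-\lambda a_{i-1}(\theta)}\qquad(0\le i\le c-2),\\
D(\theta)&=\lambda+(c-1)\mu-\theta r_{c-1}-\lambda a_{c-2}(\theta)-\lambda z_0(\theta).
\end{align*}
The function $-z_0^cD$ plays the role of $\hat H_1$ in \cite{LLZ}.

\begin{theorem}\label{thm:mmc}
For every $c\ge1$, the function $D$ has at most one zero in $(0,\alpha_1]$, and a zero in $(0,\alpha_1)$ is simple. The following hold with $C>0$, and also for each $P\{X>x,Z(0)=i\}$.

Case (i) If $D(\alpha_1)<0$, then $\alpha$ is that zero and $P\{X>x\}\sim Ce^{-\alpha x}$.

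Case (ii) If $D(\alpha_1)=0$, then $P\{X>x\}\sim Ce^{-\alpha_1x}x^{-1/2}$.

Case (iii) If $D(\alpha_1)>0$, then $P\{X>x\}\sim Ce^{-\alpha_1x}x^{-3/2}$.
\end{theorem}

\begin{proof}
After symmetrization, $H(\theta)$ is a finite-rank perturbation of a constant Jacobi matrix, and its essential spectrum starts at $r_c(\alpha_1-\theta)$. Hence the model is in $\mathcal B$ and $\alpha\le\alpha_1$.

By induction, the denominator of $a_i$ is concave and at least $\lambda$ for $\theta\ge0$. So $a_i$ is convex and analytic there. Since $z_0$ is strictly convex, $D$ is strictly concave on $[0,\alpha_1]$. As $D(0)=0$, the assertions on zeros follow.

Let $g=1_{\{c-1\}}$. Eliminating the states on both sides of $c-1$ in the equation $H(\theta)v=g$ gives
\[
\ip{g}{H(\theta)^{-1}g}=\xi_{c-1}/D(\theta),\qquad0<\theta<\alpha .
\]
Thus $D>0$ on $(0,\alpha)$. If $\alpha<\alpha_1$, then $0$ is an eigenvalue of $H(\alpha)$, and the same elimination gives $D(\alpha)=0$. By strict concavity, $\alpha<\alpha_1$ if and only if $D(\alpha_1)<0$. Case (i) now follows from Theorem~\ref{thm:main}(ii).

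Otherwise $\alpha=\alpha_1$. Near this point, $D(\theta)=d_1(\theta)+d_2(\theta)\sqrt{\alpha-\theta}$, with $d_1,d_2$ real analytic and $d_2(\alpha)>0$. By \eqref{eq:nu}, $\xi_{c-1}/D(\theta)$ differs from $\int(y+\beta)(\alpha+y-\theta)^{-1}\rho_{g,g}(dy)$ by a function that is real analytic near $\alpha$. By Stieltjes inversion, $(y+\beta)\rho_{g,g}(dy)$ has no atom at $0$, and for small $y>0$ it has density
\[
\frac{\xi_{c-1}}{\pi}\,\frac{d_2(\alpha+y)\sqrt y}{d_1(\alpha+y)^2+d_2(\alpha+y)^2\,y}.
\]
This is asymptotic to $Cy^{-1/2}$ in Case (ii) and to $Cy^{1/2}$ in Case (iii). By \eqref{eq:u}, $u_{g,g}(x)$ is asymptotic to $Cx^{-1/2}$ and $Cx^{-3/2}$, respectively. Theorem~\ref{thm:bd}(i) completes the proof.
\end{proof}

\begin{remark}
The three types in \cite{LLZ} thus hold without their Assumption 4.1, and the pole is always simple, as conjectured there. For $c=1$ and $r_0=-1$, the condition $D(\alpha_1)>0$ reads $\lambda(1+r_1)^2<\mu$. So Case (iii) does occur for $c=1$, contrary to a statement in \cite{LLZ}: in this range, the candidate zero $\mu/(1+r_1)-\lambda$ belongs to the larger root of the kernel equation.
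\end{remark}

\subsection{Fluid queue with disordered input rates}

In the next example, the filling and the draining states are both infinite in number, and the rates have no periodic structure. Let $Z$ be the $M/M/1$ queue with $\lambda<\mu$, and put $a=\sqrt{\lambda\mu}$ and $\gamma=(\sqrt\mu-\sqrt\lambda)^2$. Fix $r_0<(\lambda-2a)/\gamma$. Let $r_1,r_2,\dots$ be drawn once and independently, equal to $1$ with probability $p\in(0,1)$ and to $-1$ otherwise.

\begin{theorem}
For almost every choice of the rates,
\[
\log P\{X>x\}=-\gamma x-(d+o(1))\frac{x}{\log^2x},\qquad d=a\pi^2\log^2p .
\]
\end{theorem}

\begin{proof}
Conjugation by $\sqrt\xi$ turns $H(\theta)$ into $-a\Delta+V$, where $\Delta$ is the discrete Dirichlet Laplacian, $V_0=\lambda-2a-\theta r_0$ and $V_i=\gamma-\theta r_i$ for $i\ge1$. There are arbitrarily long runs of ones, so $\Lambda(\theta)=\theta-\gamma$ near $\gamma$. By convexity $\ip{r}{1}=\Lambda'(0)<0$. Hence Assumption~\ref{ass:1} holds, with $\alpha=\gamma$ and $m_\pm=1$.

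Let $E_n$ be the lowest eigenvalue of $H(\gamma)$ restricted to $\{0,\dots,n\}$. Bishop and Wehr \cite[Theorem 1]{BW} proved the following for an i.i.d.\ potential taking the value $0$ and one positive value: the lowest Dirichlet eigenvalue of $-\Delta+V$ on $n$ sites is almost surely asymptotic to $\pi^2/L_n^2$, where $L_n$ is the longest run of zeros. By monotonicity in the potential, the exceptional value $V_0>0$ is immaterial. Since $L_n\sim\log n/\log(1/p)$ almost surely, we get $E_n\sim d/\log^2n$.

The normalized ground state in $\ell^2$ is at most $\sqrt{\xi_i/\xi_n}$ at each site $i\le n$. Splitting according to whether $Z$ exceeds $n$ before time $t$, we obtain
\[
\xi_ne^{-tE_n}\le K(t)\le e^{-tE_n}+e^{\gamma t}\big(P\{Z(0)>n\}+\lambda t\,\xi_n\big).
\]
Take $n=\lfloor t/\log^3t\rfloor$ on the left and $n=\lfloor t^2\rfloor$ on the right. Then $\log K(t)\sim-d\,t/\log^2t$. Apply Theorem~\ref{thm:main} and let $m_1,m_2\to1$.
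\end{proof}

\subsection{Fluid queue attaining the lower bound}

The upper bound in \eqref{eq:main} is attained whenever $K(\infty)>0$. The lower bound is attained as well.

\begin{theorem}\label{thm:sharp}
There is a model satisfying Assumption~\ref{ass:1} with $K(t)\asymp t^{-2}\log^2t$ and $e^{\alpha x}P\{X>x\}\asymp x^{-2}\log x$.
\end{theorem}

\begin{proof}
The states are $o$ and $(k,i)$, $1\le i\le k$, with the convention $(k,0)=o$. The chain jumps from $o$ to $(k,1)$ at rate $\varepsilon2^{-k}$. From $(k,i)$ it jumps to $(k,i-1)$ at rate $2$ and, if $i<k$, to $(k,i+1)$ at rate $1$. It is reversible, with $\xi(k,i)=\varepsilon2^{-k-i}\xi(o)$. The function $h(k,i)=2^{i/2}$ satisfies $Ah\ge(3-2\sqrt2)h$ off $o$, which gives a spectral gap.

From $(k,i)$, the tip $(k,k)$ is reached before $o$ with probability $(2^i-1)/(2^k-1)$. The time then spent at the tip before reaching $o$ is exponential with rate $q_k=2^k/(2^k-1)$. Put $\theta_k=1+2^{-k}$, $r(o)=-1$, $r(k,k)=q_k/\theta_k$, and $r=0$ elsewhere. The fluid gathered at the tip is exponential with rate $\theta_k$. We shall use
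\[
\sum_kk^j4^{-k}e^{-\theta_ky}\asymp e^{-y}w(y)\log^j(2+y),\qquad w(y)=(1+y)^{-2},\quad j=0,1,2 .
\]

Started from $o$, the maximum $M_o$ is an $M/G/1$ workload with defective ladder height density $\varepsilon\sum_k2^{-k}(2^k-1)^{-1}e^{-\theta_ky}\le C\varepsilon e^{-y}w(y)$. Since $w*w\le Cw$, for small $\varepsilon$ the model is stable, and $M_o$ has an atom at $0$ and a density at most $Ce^{-y}w(y)$.

Started from $\xi$, we have $M=Y+M_o$ with independent terms, where $Y$ is the fluid gathered before hitting $o$. The $k$th tip is visited before $o$ with probability $\pi_k\asymp k4^{-k}$. So $Y$ has an atom at $0$ and a density of order $e^{-y}w(y)\log(2+y)$. Hence $P\{X>x\}\asymp e^{-x}x^{-2}\log x$. By Theorem~\ref{thm:main}, $\alpha=1$ and $K(t)\le Ct^{-2}\log^2t$.

On its last descent from the $k$th tip, the chain passes through $k-1$ states with $r=0$. Their holding times have mean $1/3$ and are independent of $Y$. Therefore
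\[
e^{-x}u(x)\ge G((x,\infty))\ge\sum_k\pi_ke^{-\theta_kx}\,\frac{k-1}{3}\ge C^{-1}e^{-x}x^{-2}\log^2x ,
\]
and Lemma~\ref{lem:comp} gives the matching lower bound on $K$.
\end{proof}

\section{Concluding remarks}\label{sec:7}

The theorem of Glynn and Whitt obtains the decay rate of a queue from the exponential growth rate of $Ee^{\theta S(t)}$. For a reversible background with a spectral gap and bounded net input rates, we have shown that the subexponential part of the same expectation governs the prefactor, up to a change of scale and one logarithm. The three types found by the kernel method reflect the square-root singularity of a homogeneous birth-death process. Without homogeneity, every completely monotone prefactor of subexponential decay appears.

Reversibility is what turns averaged estimates into pointwise ones, and we make no claim without it. For a general background, our exact asymptotics require Assumption~\ref{ass:2}, unless $K(\infty)>0$. We do not know whether the asymptotic equivalence in Theorem~\ref{thm:exact}(ii) holds under part (i) of that assumption alone.

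\appendix
\section{Inputs with Brownian noise and jumps}\label{app}

Let $Z$ satisfy (i) and (ii) of Assumption~\ref{ass:1}. Given $Z$, let $S$ be a c\`adl\`ag process with independent increments, $S(0)=0$ and
\[
E\big[e^{\theta(S(t)-S(s))}\mid Z\big]=\exp\int_s^t\psi(Z(v),\theta)\,dv .
\]
Here each $\psi(z,\cdot)$ is a L\'evy exponent, analytic in a strip $-\theta_0<\Re\theta<\theta_1$ with $\theta_0,\theta_1>0$, and $\psi$ is measurable and bounded when $\theta$ ranges over a compact subset of the strip. Put $H(\theta)=A-\psi(\cdot,\theta)$ and define $\Lambda$ as before. The maximum $M$ of $S$ has the law of the stationary workload, and $P\{M>x\}$ is also a ruin probability.

\begin{theorem}
Suppose that $ES(1)<0$ and that $\Lambda$ has a zero $\alpha\in(0,\theta_1)$. Suppose also that, for some neighbourhood $I$ of $\alpha$ and every $\varepsilon>0$,
\begin{equation}\label{eq:nl}
\inf\{\psi(z,a)-\Re\psi(z,a+is):\ z\in\mathbb E,\ a\in I,\ |s|\ge\varepsilon\}>0 .
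\end{equation}
Then \eqref{eq:main} holds with $M$ in place of $X$.
\end{theorem}

Condition \eqref{eq:nl} holds if the Brownian variances are bounded away from zero, or if all the L\'evy measures dominate one nonzero absolutely continuous measure.

\begin{proof}
Formula \eqref{eq:res}, Lemma~\ref{lem:Lambda} (with the existence of $\alpha$ now assumed) and \eqref{eq:cone} hold with the same proofs. We need a substitute for Lemma~\ref{lem:spec}. The first step is a local definiteness argument, of the kind used for analytic operator functions in \cite{LMM}.

\textit{Step 1.} Take inner products linear in the first variable. For $\theta=a+is$ with $s\ne0$, and $v$ in the domain of $A$,
\[
\Im\big[(\theta-\beta)\ip{v}{H(\theta)v}\big]=s\,\ip{(A+V_\theta)v}{v},\qquad V_\theta=-\Re\psi(\cdot,\theta)+\frac{a-\beta}{s}\,\Im\psi(\cdot,\theta).
\]
As $\theta\to\alpha$, Cauchy's estimates show that $V_\theta$ tends uniformly to $-\psi(\cdot,\alpha)+\beta\psi'(\cdot,\alpha)$. By convexity, this limit is at least $-\psi(\cdot,\beta)$. Hence $A+V_\theta\ge b/2$ at the nonreal points of a disc about $\alpha$. There $H(\theta)$ and its adjoint $H(\bar\theta)$ are bounded below, so $H(\theta)$ is invertible.

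Fix a real $g\in L^2(\xi)$ and let $F(\theta)=\ip{H(\theta)^{-1}g}{g}$. Taking $v=H(\theta)^{-1}g$ shows that $(\theta-\beta)F(\theta)$ has nonnegative imaginary part in the upper half-disc. This harmonic function has a positive boundary measure on the diameter, which vanishes to the left of $\alpha$. Subtract the Stieltjes transform of the part of this measure near $\alpha$, apply the reflection principle, and divide by $\theta-\beta$. We obtain a finite positive measure $\rho_g$ with compact support in $[0,\infty)$ such that
\begin{equation}\label{eq:diff}
F(\theta)-\int\frac{\rho_g(dy)}{\alpha+y-\theta}
\end{equation}
is analytic near $\alpha$.

\textit{Step 2.} By \eqref{eq:nl} and the continuity of $\Lambda$, the real part of $H(a+is)$ is uniformly positive for $|s|\ge\varepsilon$ and $a$ close to $\alpha$. So \eqref{eq:diff} is analytic and bounded in a strip $|\Re\theta-\alpha|\le\delta$. On the left edge it is the transform of $G_{g,g}(dx)-1\{x>0\}e^{-\alpha x}u_g(x)\,dx$, where $u_g(x)=\int e^{-xy}\rho_g(dy)$. For $\chi\in C_c^\infty(\mathbb R)$, Fourier inversion and a shift of the contour to the right edge give
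\[
\int\chi(y-x)\,G_{g,g}(dy)=\int_0^\infty\chi(y-x)e^{-\alpha y}u_g(y)\,dy+O(e^{-(\alpha+\delta)x}).
\]
Choosing $\chi$ below and above $1_{(0,1]}$, we get, for $x\ge2$,
\begin{equation}\label{eq:unit}
C^{-1}u_g(x+1)-Ce^{-\delta x}\le e^{\alpha x}G_{g,g}((x,x+1])\le Cu_g(x-1)+Ce^{-\delta x}.
\end{equation}
The middle term is thus bounded in $x$ for each $g$. By polarization and the uniform boundedness principle,
\begin{equation}\label{eq:ub}
|G_{g,h}((x,x+1])|\le C\|g\|\|h\|e^{-\alpha x},\qquad x\ge2 .
\end{equation}

\textit{Step 3.} Summing \eqref{eq:unit} with $g=1$ over unit intervals gives
\[
W(qx\le y\le x)\ge C^{-1}x\,u_1(x)-O(e^{-\delta x})
\]
and
\[
W(x+1<y\le m_2x/m_1)\le Cx\,u_1(x)+O(e^{-\delta x}).
\]
With these two inequalities, the proof of Lemma~\ref{lem:comp} applies to $u_1$. Since $m_1$ and $m_2$ may be varied slightly, bounded shifts of $x$ are harmless, and
\begin{equation}\label{eq:Gb}
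C^{-1}K(x/m_1)\le e^{\alpha x}G((x,\infty))\le CK(x/m_2).
\end{equation}
The proof of the lower bound in Theorem~\ref{thm:main} uses only \eqref{eq:ub}, \eqref{eq:Gb} and the Markov property, so it applies unchanged.

For the upper bound, apply Doob's inequality, given $Z$, to the exponential martingale with parameter $-\theta_0/2$. It gives a constant $L$ such that, after first exceeding $x$, the process $S$ stays above $x-L$ for one unit of time with conditional probability at least $1/2$. Hence $P\{M>x\}\le2G((x-L,\infty))$, and \eqref{eq:Gb} completes the proof.
\end{proof}

\end{document}
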